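# Spliced Waterfilling: Querying and Revising Optimal Power Allocations of Energy Harvesting Links in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recursive geometric waterfilling solves the throughput problem of an energy harvesting transmitter in a fading channel by appending one epoch at a time. We ask whether two arbitrary adjacent subprocesses can be joined without reading all their epochs. We show that the join is determined by four water levels, even for a finite battery, and we refer to the resulting method as spliced waterfilling (SWF). For $K$ epochs, SWF needs $O(K\log K)$ preprocessing and storage. It then takes $O(\log^3K\log\log K)$ worst-case operations on real numbers to revise an epoch, or to return the exact maximum throughput of any window, any one optimal power in that window, or the minimum number of epochs needed to send a given amount of data. Without revisions, throughput and power queries take $O(\log K)$ operations after $O(K\log^2K)$ preprocessing. For power queries on integer data, we prove cell-probe lower bounds of $\Omega(\log K/\log\log K)$ under near-linear storage and $\Omega((\log K/\log\log K)^2)$ under polylogarithmic revision time. If a factor common to all gains may also be changed, then no deterministic method with polynomial preprocessing achieves $O(K^{1/2-\varepsilon})$ time per operation, unless the online matrix–vector conjecture fails.**

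***Index Terms*—Computational complexity, data structures, energy harvesting, exact optimal solution, fading channels, finite battery, waterfilling.**

## I. Introduction

An energy harvesting transmitter must decide how much stored energy to spend in each epoch of a fading channel. When the gains and harvests are known or forecast, the throughput is maximized by a form of waterfilling in which water flows only forward in time [2], [3]. In [1], this allocation is computed for an unlimited battery by recursive geometric waterfilling (RGWF), which obtains the solution for epochs $1,\dots,k$ from that for epochs $1,\dots,k-1$. The resulting family of solutions also yields the minimum transmission completion time.

This recursion is one-sided. It cannot move the starting epoch or revise an earlier epoch, as is required when a planning horizon slides or a forecast is corrected. One revised harvest can change all $K$ powers, so a method that writes out the allocation needs $\Omega(K)$ time per revision. We therefore ask whether two *arbitrary* adjacent subprocesses can be joined without reading all their epochs, so that any one number of the solution remains quickly available.

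The closest work concerns resource allocation with nested constraints. In [5] and [6], the quadratic problem with one-sided constraints is solved in $O(K\log K)$ time. In [7], two-sided constraints are treated by combining subproblems whose end constraints are at their lower or upper limits. In [8], the same bound is obtained by a sequential algorithm that also covers objectives of the waterfilling type. In [9], exact value functions for storage problems are computed by Legendre transforms. To our knowledge, no sublinear worst-case bound per revision or per window has been published for a fading link.

Without fading, the optimal cumulative consumption is a shortest path in an energy tunnel [4], and tools of computational geometry apply. In [10], a changing convex hull is maintained through bridges stored in a tree. In [11] and [12], shortest paths are assembled from stored hourglasses, and in [13], the bridge method is extended to pseudo-lines. These methods assume constant-time geometric comparisons. Under fading, the set of epochs that are under water depends on the level, and a single comparison becomes a two-dimensional range sum.

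In this paper, we propose spliced waterfilling (SWF). It borrows the tree of bridges from [10] and [11], and its four boundary states resemble those of [7]. The contributions are as follows.

1. We give an exact rule for joining two subprocesses under fading and finite battery capacities, including the throughput gained by the join.
2. We locate the joining levels without evaluating a range sum at each comparison. Revisions and window queries then take $O(\log^3K\log\log K)$ operations, in place of an $O(K\log K)$ recomputation.
3. Without revisions, throughput and power queries take $O(\log K)$ operations. For power queries with near-linear storage, this is optimal within a factor $O(\log\log K)$.
4. We prove a lower bound for revisions, and we show that allowing a change of path loss makes the problem polynomially hard under the online matrix–vector conjecture.

Section II states the problem, and Section III derives the joining rule. Section IV presents SWF, and Section V proves the lower bounds. Examples and conclusions follow in Sections VI and VII.

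## II. System Model and Problem Statement

We use the normalization of [1]. Epoch $i$ has weight $w_i>0$, gain $a_i>0$, and step depth $d_i=1/(a_iw_i)$. Energy $E_i\ge0$ arrives at its beginning. The energy $s_i$ spent in the epoch is called its power. The charge $b_i$ carried to the next epoch is at most $C_i\in[0,\infty)$. The end capacities $C_0$ and $C_K$ are arbitrary.

The maximum throughput of a window $I=[j,k]$, in nats, is

$$
\begin{aligned}
V(I)=\max\quad&\sum_{i=j}^k w_i\ln(1+a_is_i)\\
\text{subject to}\quad&s_i\ge0,\quad b_i=b_{i-1}+E_i-s_i,\\
&0\le b_i\le C_i,\quad b_{j-1}=b_k=0 .
\end{aligned}\tag{1}
$$

The choice $s_i=E_i$ is feasible, and strict concavity makes the optimum unique. Taking $C_i=E_{\max}$ gives the finite-battery problem formulated in [1]. Any capacity that bounds the total energy gives the unlimited battery for which RGWF is designed.

We wish to support the following operations in any order.

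1. **Revise**: replace any of $w_i,a_i,E_i,C_i$ for one index $i$.
2. **Throughput**: given $j\le k$, return $V([j,k])$.
3. **Power**: given $j\le t\le k$, return the optimal $s_t$ for the window $[j,k]$.
4. **Completion**: given $j$ and $B$, return the least $k$ with $V([j,k])\ge B$, or report that none exists.

An initial charge is entered by revising $E_j$. Unless stated otherwise, arithmetic operations, comparisons, and logarithms of real numbers have unit cost.

## III. Splicing Two Subprocesses

### A. Supply and Demand Curves

For a water level $y\ge0$, define

$$
D_i(y)=w_i(y-d_i)^+,\qquad S_I(y)=\sum_{i\in I}\big(D_i(y)-E_i\big),
$$

and let $[x]_i=\min\{C_i,\max\{0,x\}\}$. For $I=[j,k]$ and a fixed level, consider the forward and backward recursions

$$
x_i=[x_{i-1}+E_i-D_i]_i,\qquad z_{i-1}=[z_i+D_i-E_i]_{i-1}.\tag{2}
$$

They define a map $F_I:x_{j-1}\mapsto x_k$ on $[0,C_{j-1}]$ and a map $G_I:z_k\mapsto z_{j-1}$ on $[0,C_k]$. As functions of $y$, the *supply curves* and *demand curves* of $I$ are

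$$
P_I^0=F_I(0),\quad P_I^1=F_I(C_{j-1}),\qquad R_I^0=G_I(0),\quad R_I^1=G_I(C_k).
$$

Thus, $P_I^0(y)$ is the charge left when $I$ starts empty and is filled up to level $y$. Likewise, $R_I^0(y)$ is the incoming charge that $I$ can use below that level.

All four curves are continuous and piecewise affine. Supply curves are nonincreasing and vanish for large $y$. Demand curves are nonnegative and nondecreasing, and $R_I^0$ vanishes near $y=0$.

Let $I$ and $J$ be adjacent windows, with $I$ first, and let $IJ$ denote their union. For $\sigma,\tau\in\{0,1\}$, define the *crossing level*

$$
\theta^{\sigma\tau}=\min\{y\ge0: R_J^\tau(y)\ge P_I^\sigma(y)\}.\tag{3}
$$

Since $P^0_I\le P^1_I$ and $R^0_J\le R^1_J$, we have $\theta^{\sigma1}\le\theta^{\sigma0}$ and $\theta^{0\tau}\le\theta^{1\tau}$.

*Proposition 1:* The curves of $IJ$ are

$$
P_{IJ}^\sigma=\begin{cases}P_J^1,&y<\theta^{\sigma1}\\ P_I^\sigma-S_J,&\theta^{\sigma1}\le y<\theta^{\sigma0}\\ P_J^0,&y\ge\theta^{\sigma0}\end{cases}\tag{4}
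$$

$$
R_{IJ}^\tau=\begin{cases}R_I^0,&y<\theta^{0\tau}\\ R_J^\tau+S_I,&\theta^{0\tau}\le y<\theta^{1\tau}\\ R_I^1,&y\ge\theta^{1\tau}.\end{cases}\tag{5}
$$

*Proof of Proposition 1:* Fix $y$ and one window, whose subscript we omit. We first show that

$$
F(x)=\begin{cases}P^0,&x\le R^0\\x-S,&R^0<x\le R^1\\P^1,&x\ge R^1\end{cases}
\qquad
G(z)=\begin{cases}R^0,&z\le P^0\\z+S,&P^0\le z<P^1\\R^1,&z\ge P^1.\end{cases}\tag{6}
$$

Call $(x_{j-1},\dots,x_k)$ a *free path* if $x_i=x_{i-1}+E_i-D_i$ throughout and every $x_i$ lies in $[0,C_i]$. A free path satisfies both recursions in (2).

Suppose that no free path exists. Then every run of either recursion is strictly clipped somewhere, so $F$ and $G$ are locally constant. Their domains are intervals, so they are constant, and (6) holds with empty middle cases.

Otherwise, the starting values of the free paths form an interval $[\beta_0,\beta_1]$. The lowest free path equals zero at some index. A forward run that starts below this path stays at or below it, meets it at that index, and follows it afterward. The same holds for backward runs. Symmetrically, runs above the highest free path join that path where it touches a capacity. Hence,

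$$
F(x)=\operatorname{median}\{\beta_0,x,\beta_1\}-S,\qquad G(z)=\operatorname{median}\{\beta_0,z+S,\beta_1\}.
$$

It follows that $R^\tau=\beta_\tau$ and $P^\sigma=\beta_\sigma-S$, which gives (6).

Now $P^\sigma_{IJ}=F_J(P_I^\sigma)$ and $R^\tau_{IJ}=G_I(R_J^\tau)$. By monotonicity, $R_J^\tau(y)\ge P_I^\sigma(y)$ holds exactly when $y\ge\theta^{\sigma\tau}$. Substitution in (6) gives (4) and (5). ∎

### B. Optimality of the Splice

Write $\langle f\rangle=\int_0^\infty f(y)\,y^{-2}\,dy$.

*Proposition 2:* In the optimal allocation for $IJ$, the charge carried from $I$ to $J$ is $P_I^0(\theta^{00})$. Moreover,

$$
V(IJ)=V(I)+V(J)+\big\langle\min\{P_I^0,R_J^0\}\big\rangle .\tag{7}
$$

*Proof of Proposition 2:* Direct integration gives $w_i\ln(1+a_is)=\langle\min\{s,D_i\}\rangle$. For real $x,P,R$, checking the cases $x\le P$ and $x>P$ gives

$$
\min\{x,R\}-(x-P)^+\le\min\{P,R\},\tag{8}
$$

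with equality exactly when $x$ lies between $P$ and $R$. If a nonincreasing curve $P$ and a nondecreasing curve $R$ meet, their common value lies between them at every level. This value therefore maximizes the left side of (8) at all levels simultaneously. We use this fact three times.

*Step 1.* We claim that a window $J=[i,k]$ entered with charge $b\le C_{i-1}$ has maximum throughput

$$
V(J)+\langle\min\{b,R_J^0\}\rangle .\tag{9}
$$

Use backward induction on $i$. Put $J'=[i+1,k]$ and $R=R^0_{J'}$, with $R=0$ and $V(J')=0$ when $J'$ is empty. Put $P=b+E_i-D_i$. If epoch $i$ passes on charge $x$, the best total is

$$
V(J')+\big\langle D_i+\min\{x,R\}-(x-P)^+\big\rangle .
$$

The curves $P$ and $R$ meet because $P(0)\ge0=R(0)$ and $P\to-\infty$. Their common value lies in $[0,C_i]$, is at most $b+E_i$, and is zero if $J'$ is empty. It is thus feasible, and the maximum is $V(J')+\langle\min\{b+E_i,D_i+R\}\rangle$. Subtracting the same expression for $b=0$ leaves $\langle\min\{b,(R+D_i-E_i)^+\}\rangle$. Since $b\le C_{i-1}$, this proves (9).

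*Step 2.* We claim that a window $I=[j,i]$ that starts empty can leave exactly the charges $b\in[0,P_I^0(0)]$, and that its maximum throughput is then

$$
V(I)-\langle(b-P_I^0)^+\rangle .\tag{10}
$$

Use forward induction on $i$. Put $I'=[j,i-1]$ and $Q=P^0_{I'}$, with $Q=0$ and $V(I')=0$ when $I'$ is empty. The range of $b$ follows from $P_I^0(0)=\min\{C_i,Q(0)+E_i\}$. Put $P=Q+E_i-b$. If epoch $i$ spends $s$, it draws $s+b-E_i$ from $I'$, and the best total is

$$
V(I')+\big\langle\min\{s,D_i\}-(s-P)^+\big\rangle .
$$

The curves $P$ and $D_i$ meet at some level $y^*$, because $P(0)\ge0$ and $D_i\to\infty$. Their common value draws the feasible charge $Q(y^*)$. The maximum is therefore $V(I')+\langle\min\{Q+E_i-b,D_i\}\rangle$. Subtracting the same expression for $b=0$ leaves $-\langle(b-(Q+E_i-D_i)^+)^+\rangle$. Since $b\le C_i$, this proves (10).

*Step 3.* Add (9) and (10), and maximize over $b$. Since $P_I^0(0)\ge0=R_J^0(0)$, the two curves meet at $\theta^{00}$, and (8) gives (7). Any charge other than their common value makes (8) strict on an interval of levels next to $\theta^{00}$, so it is not optimal. ∎

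## IV. Proposed Spliced Waterfilling

### A. Stored Data

For each curve or sum $f$, let $\hat f$ be a continuous antiderivative of $f(y)/y^2$. On each affine piece,

$$
f(y)=\alpha y+\beta,\qquad \hat f(y)=\alpha\ln y-\beta/y+\gamma .
$$

To *evaluate* $f$ at $y$ means to find the triple $(\alpha,\beta,\gamma)$ that is valid just to the right of $y$. Evaluation at $\infty$ returns the last triple. For $S_I$, we may take

$$
\alpha=\sum_{d_i\le y}w_i,\qquad \beta=-\sum_{d_i\le y}w_id_i-\sum E_i,\qquad \gamma=-\sum_{d_i\le y}w_i(1+\ln d_i),
$$

where all sums run over $i\in I$.

SWF keeps a balanced binary tree whose leaves are the epochs in time order. Each node stores its throughput $V$, its total harvest, and a *step tree*. The step tree is a balanced search tree on the depths of the node's epochs, with subtree sums of $w_i$, $w_id_i$, and $w_i\ln d_i$. It evaluates $S$ in $O(\log K)$ operations.

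A leaf stores its four curves explicitly, each with at most three breakpoints. An internal node stores the following *record*:

1. the four crossing levels of its children;
2. the value of each of its curves at that curve's two switching levels in (4) or (5);
3. for each nonempty case of (4) and (5), a constant added to $\gamma$ to make the antiderivative continuous.

Every case of (4) and (5) refers to one curve of one child and to at most one sum $S$. A curve is therefore evaluated along a single path to a leaf, in $O(\log^2K)$ operations.

Once the crossing levels are known, a constant number of evaluations completes the record and gives $V$. Indeed, write $P=P_I^0$, $R=R_J^0$, and $\theta=\theta^{00}$. The last term of (7) is zero if $\theta=0$. Otherwise, it equals

$$
\hat R(\theta)-\hat R(0^+)+\hat P(\infty)-\hat P(\theta),
$$

where the two limits are the $\gamma$ entries of the first piece of $R$ and the last piece of $P$.

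### B. Algorithm for a Crossing Level

We seek the least $y\ge0$ at which the nondecreasing function $\Phi=R_J^\tau-P_I^\sigma$ is nonnegative. The algorithm keeps an interval $[\ell,u]$ containing the answer and a representation

$$
\Phi=A+\sum_l f_l\quad\text{on }[\ell,u].\tag{11}
$$

Here $A$ is affine and nondecreasing. Each *term* $f_l$ is a demand curve, a negated supply curve, or a sum $S$, so each is nondecreasing.

Each term has a *pivot* $\kappa_l$ at which its value is available in constant time. A term whose pivot lies outside $(\ell,u)$ is *advanced* as follows.

1. For a curve of an internal node, the pivots are its two switching levels in turn. After both have been passed, one case of (4) or (5) holds on all of $[\ell,u]$. The term is replaced by that case, which is one curve term and possibly one term $+S$.
2. For a curve of a leaf, the pivots are its breakpoints in turn. After the last one, the term is affine on $[\ell,u]$ and is added to $A$.
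3. For a sum $S$, the pivot is the depth at the current node of its step tree, starting from the root. We move right if the pivot is at most $\ell$, and left if it is at least $u$. Sums over the depths passed on the left are carried along and give the value at the pivot. On leaving the tree, the term is affine on $[\ell,u]$ and is added to $A$.

The test in line 8 below uses a different level for each term. It is related in spirit to selection in several sorted arrays [14].

**Algorithm 1** Crossing level

```
 1: if Φ(0) ≥ 0 then return 0
 2: ℓ = 0; u = ∞; A = 0; terms = {R, −P}
 3: while a term remains do
 4:     let κ− and κ+ be the smallest and largest pivots
 5:     if κ− ≤ ℓ then advance a term with pivot κ−
 6:     else if κ+ ≥ u then advance a term with pivot κ+
 7:     else
 8:         Z = A(κ−) + Σ_l f_l(κ_l)
 9:         if Z < 0 then ℓ = κ− else u = κ+
10: end while
11: return the root of A
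```

*Proposition 3:* Algorithm 1 returns $\theta^{\sigma\tau}$ in $O(\log^2K\log\log K)$ operations.

*Proof of Proposition 3:* Line 1 costs one evaluation of each curve. Afterward, we maintain (11) and $\Phi(\ell)<0\le\Phi(u)$, where $\Phi(\infty)$ denotes the eventual constant value of $\Phi$.

Advancing a term preserves (11). At line 8, all pivots lie in $(\ell,u)$, so monotonicity gives

$$
\Phi(\kappa_-)\le Z\le\Phi(\kappa_+).\tag{12}
$$

Line 9 thus preserves the signs. At termination, $\Phi=A$ on $[\ell,u]$, and $A$ is strictly increasing there. Its root is the required level.

The two curve terms each descend through $O(\log K)$ nodes and create $O(\log K)$ sum terms in total. Each sum term is advanced $O(\log K)$ times, and every execution of line 9 is followed by an advance. There are hence $O(\log^2K)$ iterations. We keep the $O(\log K)$ pivots in a balanced search tree and maintain the sum in line 8 incrementally. Each iteration then costs $O(\log\log K)$. ∎

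### C. Revisions and Queries

*Proposition 4:* After $O(K\log K)$ preprocessing, and with $O(K\log K)$ storage, each of the four operations of Section II can be performed exactly in $O(\log^3K\log\log K)$ worst-case operations.

*Proof of Proposition 4:* The step trees are built by merging sorted lists, in $O(K\log K)$ time and space. By Proposition 3, the record of a node of height $h$ costs $O(h^2\log(h+1))$. There are $O(K/2^h)$ such nodes, so all records together cost $O(K)$.

*Revise.* The data with index $i$ affect only leaves $i$ and $i+1$ and their ancestors. We update the step trees and recompute these $O(\log K)$ records from the bottom up.

*Throughput.* A window is a union of $O(\log K)$ consecutive tree nodes $I_1,I_2,\dots$. We form the temporary *forward chain* $((I_1I_2)I_3)\cdots$ and keep only $V$ and $P^0$ for each partial union.

Consider one extension of the chain. Formula (4) with $\sigma=0$, the levels $\theta^{00}$ and $\theta^{01}$, and formula (7) use only $V$ and $P^0$ of the shorter chain, together with data of the appended tree node. The chain therefore needs no step tree. Every descent through it has length $O(\log K)$, so Proposition 3 applies to each of the $O(\log K)$ extensions.

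*Power.* A *backward chain*, built from right to left with (5), represents $R^0$ of any window in the same way. For $j\le m<k$, apply Algorithm 1 to the forward chain of $[j,m]$ and the backward chain of $[m+1,k]$. By Proposition 2, this gives the optimal $b_m$. Then $s_t=b_{t-1}+E_t-b_t$, with $b_{j-1}=b_k=0$.

*Completion.* By (7), $V([j,k])$ is nondecreasing in $k$. Append the tree nodes that cover $[j,K]$ to a forward chain as long as the throughput stays below $B$. If no node makes it reach $B$, report that no solution exists. Otherwise, descend into the first node that does. At each step, try appending the left child. If the throughput stays below $B$, keep that child and enter the right child; otherwise, discard it and enter the left child. The final leaf is the answer, and $O(\log K)$ extensions have been made. ∎

*Remark 1:* Call the data *integer* if all $w_i$, $1/a_i$, $E_i$, and $C_i$ are integers of $O(\log K)$ bits. For such data, the bound for Revise and Power also holds on a machine with $O(\log K)$-bit words, after the throughput and logarithmic fields are omitted.

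To see this, note that every affine piece has polynomially bounded integer coefficients. Every pivot is thus a fraction with denominator at most some $M=K^{O(1)}$. Round each summand of $Z$ upward to a common polynomial precision, with total error below $1/M$. If the rounded sum is negative, then $\Phi(\kappa_-)<0$ by (12). Otherwise, $\Phi(\kappa_+)>-1/M$. This value has denominator at most $M$, so it is nonnegative. Line 9 therefore remains correct.

### D. Links Without Revisions

*Proposition 5:* If no revisions occur, then after $O(K\log^2K)$ preprocessing time and storage, Throughput and Power take $O(\log K)$ operations. For integer data, the bound for Power holds with $O(\log K)$-bit words.

*Proof of Proposition 5:* For each tree node, we store all suffixes of its left child and all prefixes of its right child. There are $O(K\log K)$ stored windows. Any window with at least two epochs is the union of two of them, found at the lowest common ancestor of its end epochs.

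For each stored window, we keep $V$ and explicit representations of the four curves, $S$, and $-S$. Each representation is a balanced search tree of affine pieces with their triples. A tree node may carry a triple that is to be added to its whole subtree. With path copying [15], we can cut a function at a level, join functions on adjacent ranges, or add a triple to a function in $O(\log K)$ time and space, without destroying the old version.

Algorithm 1 treats such a function as one term. Its pivot is the left end of the current piece, and an advance moves one step down the tree. With a bounded number of terms, a crossing level costs $O(\log K)$.

Each stored window is a single epoch, or extends a shorter stored window by a single epoch. In every case of (4) and (5), the new curve is then a function with at most three breakpoints, possibly plus one stored function of the shorter window. The same is true of $\pm S$. A bounded number of cuts, additions, and joins therefore constructs all six functions and makes their antiderivatives continuous. Only $O(1)$ new breakpoint levels arise per extension, so all trees have height $O(\log K)$. Formula (7) supplies $V$. This proves the preprocessing bound.

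A throughput query needs one crossing level and (7). For a charge $b_m$, represent $P^0_{[j,m]}$ and $R^0_{[m+1,k]}$ by (4) and (5), each as a splice of at most two stored windows. This needs a bounded number of crossing levels. The final run of Algorithm 1 has at most four terms and costs $O(\log K)$. For integer data, a sum of a bounded number of terms fits in a bounded number of words. ∎

## V. Lower Bounds

The following constructions use integer data and capacities large enough to be irrelevant. They therefore apply to the unlimited-battery problem of [1].

### A. Unconditional Bounds

In the cell-probe model, only memory accesses are counted. We use two published results for cells of $\Theta(\log n)$ bits. In both, a query $(x,h)$ concerns the points $(x',h')$ of an $n\times n$ grid with $x'\le x$ and $h'\le h$.

1. Counting these points among $n$ fixed points, with $n\log^{O(1)}n$ cells, requires $\Omega(\log n/\log\log n)$ probes per query [16].
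2. Summing their weights, under $n$ insertions of points with $\Theta(\log n)$-bit integer weights and polylogarithmic worst-case insertion time, requires $\Omega((\log n/\log\log n)^2)$ probes per query [17].

*Proposition 6:* Consider integer data and cells of $\Theta(\log K)$ bits. With $K\log^{O(1)}K$ cells and no revisions, Power requires $\Omega(\log K/\log\log K)$ probes. If Revise has polylogarithmic worst-case time, Power requires $\Omega((\log K/\log\log K)^2)$ probes.

*Proof of Proposition 6:* The link consists of $2n$ source epochs, one gauge epoch, and a number of data epochs, in this order.

Each data epoch represents a grid point $(x',h')$ and has depth $h'$ and no harvest. The data epochs are ordered by $x'$. Let $\Lambda=n^{O(1)}$ be an integer bound on their total weight, and put $W=2n\Lambda+4$. The gauge has weight $W$, depth 1, and no harvest. The sources have weight 1 and depth $n+2$. Their harvests are chosen so that the suffix sums are the $2n$ numbers

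$$
e_{h,t}=W(h-1)+W/2+t,\qquad 1\le h\le n,\quad t\in\{0,1\},
$$

in decreasing order. All capacities equal $Wn$.

For a query $(x,h)$, take the window that starts at the source with suffix sum $e_{h,t}$ and contains exactly the data epochs with $x'\le x$. Let $D(y)$ be the sum of $D_i(y)$ over these data epochs. We have $D(y)\le n\Lambda$ for $y\le n+1$, so the solution $\mu$ of

$$
W(\mu-1)+D(\mu)=e_{h,t}
$$

lies in $(h,h+1)$. Filling to level $\mu$ leaves the sources dry and is optimal under the total energy constraint alone. It is also causal, because all energy arrives before the gauge. Hence, it is the optimum of (1).

On $(h,h+1)$, the slope of $D$ is the total weight $T$ of the data epochs with $x'\le x$ and $h'\le h$. The gauge receives power $W(\mu-1)$. Its powers for $t=1$ and $t=0$ therefore differ by $W/(W+T)$, and two Power queries determine $T$.

For the first claim, use one data epoch of weight 1 per point, and a table giving the end of the window for each $x$. Then $K=3n+1$, and $T$ is the required count.

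For the second claim, use one data epoch per grid position, with weight 1 plus the weight inserted there. An array records these weights, and an insertion is one revision. Then $K=(n+1)^2$, and the required sum is $T-xh$. The initial link is fixed, so its memory image can be built into the algorithm at no probe cost. The two cited bounds now apply. ∎

### B. A Change of Path Loss

Consider the further operation **Scale**$(\rho)$, after which the gains are $\rho$ times their stored values.

The online matrix–vector (OMv) conjecture [18] concerns an $N\times N$ Boolean matrix and $N$ Boolean vectors that arrive one at a time. Each Boolean product must be output before the next vector arrives. The conjecture states that total time $O(N^{3-\delta})$ is impossible for every $\delta>0$.

*Proposition 7:* Unless the OMv conjecture fails, there is no $\varepsilon>0$ for which a deterministic algorithm with $O(\log K)$-bit words and polynomial preprocessing supports Revise, Scale, and Power in $O(K^{1/2-\varepsilon})$ amortized time. This holds even if every query asks for the first power of the entire process.

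*Proof of Proposition 7:* We may assume $\varepsilon<1/2$. Let $M$ be an $n\times n$ Boolean matrix. Put $M_{0c}=0$, $\Delta_{rc}=M_{rc}-M_{r-1,c}$, and $\Delta_{r0}=0$.

The link has one probe epoch followed by $n$ rows of $n$ epochs, so $K=n^2+1$. All capacities equal $2n+2$. Epoch $c$ of row $r$ has weight 1 and stored depth

$$
d_{rc}=6c-3-(\Delta_{rc}-\Delta_{r,c-1})\in[6c-5,\,6c-1].
$$

At level $6c$, exactly the first $c$ epochs of row $r$ are under water. Their total demand is

$$
\sum_{c'=1}^c(6c-d_{rc'})=3c^2+\Delta_{rc}.\tag{13}
$$

Given a Boolean vector $v$, put $\bar v_r=1-v_r$ for $r\ge1$ and $\bar v_0=0$. With $n$ revisions, give the first epoch of row $r$ the harvest $1+\bar v_r-\bar v_{r-1}\in\{0,1,2\}$. The other epochs of the rows have no harvest.

To test column $c$, set the probe to $(w,1/a,E)=(c,3c^2,1)$ and call Scale$(3c^2)$. Multiplying all gains by $\rho$ is equivalent to multiplying all harvests, capacities, and powers by $\rho$. We use the latter description, with $\rho=3c^2$. The probe's supply curve $P^0$ is then positive exactly for $y<6c$.

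Let $J$ consist of the $n$ rows. By (13), the partial sum of $D_i(6c)-\rho E_i$ from the beginning of $J$ to the end of row $r$ is

$$
M_{rc}-3c^2\bar v_r .
$$

Partial sums that end inside row $r$ are no larger, because the row's harvest arrives at its first epoch. The total demand is at most $3c^2n+1$, which is below every scaled capacity. The backward recursion in (2) thus gives

$$
R_J^0(6c)=\max\Big\{0,\ \max_r\,(M_{rc}-3c^2\bar v_r)\Big\}.
$$

This is positive exactly when $M_{rc}=v_r=1$ for some $r$. By Proposition 2 and continuity, it is also positive exactly when the probe passes on a positive charge. One Power query therefore gives entry $c$ of the Boolean product $v^{\mathsf T}M$. The whole product takes $O(n)$ operations.

Finally, suppose that preprocessing takes $O(K^p)$ time, with $p\ge1$. Divide an $N\times N$ matrix into $n\times n$ tiles, where $n=\lceil N^{1/(4p)}\rceil$, and keep one link per tile. Preprocessing costs $O(N^{5/2})$. The $N$ vectors cost

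$$
O\big(N\cdot(N/n)^2\cdot n\cdot n^{1-2\varepsilon}\big)=O\big(N^{3-\varepsilon/(2p)}\big),
$$

which contradicts the conjecture. ∎

*Remark 2:* Fading is essential in Proposition 7. If all depths are equal, scaling the gains only translates all curves along the level axis. By Proposition 2, the optimal powers do not change.

## VI. Numerical Examples

We use the data of [1, Example 2], namely, $w_i=E_i=1$ and $(a_1,a_2,a_3)=(1,2,3)$.

*Example 1:* Let all capacities equal 3, and take $I=[1,1]$ and $J=[2,3]$. For $1\le y\le2$,

$$
P_I^0=2-y,\qquad R_J^0=(2y-17/6)^+ .
$$

The crossing level is $29/18$. Thus, $b_1=7/18$ and $s_1=11/18$, as obtained in [1]. The last term of (7) is

$$
2\ln(58/51)-\ln(36/29)\approx0.0410 .
$$

Adding it to $V(I)=\ln2$ and $V(J)=\ln(289/24)$ gives $V([1,3])=\ln\big(6(29/18)^3\big)\approx3.2225$.

*Example 2:* Now revise $C_1$ to $1/4$. The two curves of Example 1 are clipped at $1/4$ and first meet at $37/24$, so $b_1=1/4$.

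To obtain $b_2$, splice epochs 1 and 2. Their crossing levels are $\theta^{01}=0$ and $\theta^{00}=7/4$. Formula (4) gives $P^0_{[1,2]}=7/4-y$ on $[1/2,7/4]$. This meets $R^0_{[3,3]}=y-4/3$ at $37/24$, so $b_2=5/24$. The optimal powers are $(3/4,\ 25/24,\ 29/24)$.

## VII. Conclusion

We have extended the one-epoch recursion of RGWF to a rule that joins any two adjacent subprocesses of a fading link with a finite battery. The rule gives exact throughputs, individual powers, and completion times for arbitrary windows in polylogarithmic time, while individual epochs are revised. Without revisions, the time for a power query is optimal within a factor $O(\log\log K)$ among methods with near-linear storage. With revisions, the upper and lower bounds differ by one factor of $\log K$ and powers of $\log\log K$. For changes of path loss, we have proved a conditional lower bound but no matching algorithm.
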